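# A NECESSARY AND SUFFICIENT CONDITION FOR GLOBAL DYNAMICAL SOLVERS OF NONDEGENERATE NONLINEAR PROGRAMS WITH COMPACT FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A global dynamical solver for a nonlinear program is a locally Lipschitz differential equation, possibly with auxiliary states, that rests exactly at the Karush-Kuhn-Tucker (KKT) points, converges to them from every initial condition, keeps the feasible set invariant and makes the local minimizers stable. We consider $C^3$ programs in $n\ge2$ variables that satisfy the linear independence constraint qualification, have nondegenerate KKT points and have a compact set of nearly feasible points. We prove that a solver exists if and only if every connected component of the infeasible set (a) has on its boundary a KKT point that is not a local minimizer, or (b) is unbounded and becomes an open cell when the point at infinity is added. Whenever a solver exists, one fixed formula with a single auxiliary state provides it. The formula uses a problem-independent gain schedule and derivatives of the data at the current point, and the auxiliary state cannot be removed. The condition is algorithmically undecidable for polynomial programs in six variables. No rate of convergence is claimed.

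## 1. Introduction

Differential equations that solve Nonlinear Programming (NLP) problems have a long history; see [21,25] for equality constraints. Karafyllis and Krstic [8] listed six properties that such an equation should have. We state them for a system with decision variable $x\in\Re^n$ and auxiliary state $z\in\Re^q$. The list in [8] corresponds to $q=0$.

Property 1: The vector field is locally Lipschitz on all of $\Re^n\times\Re^q$.

Property 2: A point $(x,z)$ is an equilibrium if and only if $x$ is a KKT point.

Property 3: The vector field is explicit. One rule, common to all problems of the given dimensions, computes it from $(x,z)$ and finitely many derivatives of the data at $x$.

Property 4: Every solution is bounded for $t\ge0$, and $x(t)$ converges to the set of KKT points. If $x^*$ is a strict local minimizer and an isolated KKT point, then every equilibrium $(x^*,z^*)$ is Lyapunov stable. (Hence $x(t)\to x^*$ for all solutions that start near it.)

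Property 5: Once $x(t)$ is feasible, it remains feasible.

Property 6: Convexity is not assumed.

The solver in [8] has these properties under several hypotheses. The decisive one is that the quadratic penalty function has no infeasible critical point. That solver makes the feasible set asymptotically stable, and so does the safe gradient flow of Allibhoy and Cortés [1]; see [11] for a recent variant with a timer state. However, a compact regular feasible set that is globally asymptotically stable must be contractible. Designs that stabilize the feasible set therefore cannot converge globally even for a sphere or an annulus.

Some obstructions are known. A bounded obstacle prevents global convergence of a continuous feedback to a target away from the obstacle [2,10]. Homological obstructions to uniform attraction, which persist with finite memory, were obtained for games in [19]. These results do not determine which NLP problems admit Properties 1-6.

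This work answers that question for nondegenerate problems, under the compactness and regularity assumptions of Section 2. There are three contributions:

1) We give a condition, (C) below, that is necessary for the existence of a solver, explicit or not, with any number of auxiliary states.
2) We construct one explicit system with $q=1$ that is a solver whenever (C) holds. We also show that no explicit rule with $q=0$ does this.
3) We show that (C) holds for all problems with $1\le m<n$ equality constraints and no inequalities, and for all problems with connected feasible set after a dummy variable is added. For polynomial problems, (C) is undecidable.

The construction borrows two ideas. One is Mårtensson's search through a dense list of controllers, driven by a gain that stops growing when a controller succeeds [12]. The other is Wilson's mirror-symmetric plug [23], which traps some trajectories and returns the others to their initial positions. We attach such plugs to the KKT points that are not minimizers, from the infeasible side. These points then absorb the trajectories that would otherwise stay infeasible forever. The necessity proof is related to Wilson's theorem that level surfaces of Lyapunov functions are homotopy spheres [24].

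Section 2 states the problem. Section 3 presents the obstruction, and Section 4 solves an abstract feedback design problem. Section 5 contains the main theorem. Special cases and examples follow in Sections 6 and 7, and Section 8 concludes. The Appendix contains the topological proofs and the proofs of two lemmas.

*Notation.*

* A prime denotes transposition, gradients are row vectors and $|\cdot|$ is the Euclidean or induced norm.
* The componentwise positive part of $y$ is $y^+$.
* $B_R$ is the closed ball of radius $R$ about the origin.
* We identify $\Re^n\cup\{\infty\}$ with the smooth sphere $\mathbb S^n$.

## 2. Problem Description

Let $n\ge2$ and let $\theta:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, $g:\Re^n\to\Re^k$ be of class $C^3$. We study

$$\min\{\theta(x):x\in S\},\qquad S:=\{x:h(x)=0,\ g(x)\le0\}.\tag{2.1}$$

Define

$$c(x):=\begin{bmatrix}h(x)\\ g(x)^+\end{bmatrix},\qquad A(x):=\begin{bmatrix}Dh(x)\\ Dg(x)\end{bmatrix},\qquad d:=|c|,\qquad V:=\tfrac12d^2.\tag{2.2}$$

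Then $\nabla V=c'A$. Let $\Phi$ be the set of KKT points. These are the points $x\in S$ for which $\nabla\theta'+A'\lambda=0$ for some $\lambda=(\lambda_h,\mu)$ with $\mu\ge0$ and $\mu'g=0$. We use the following assumptions.

**(H1)** *$S$ is non-empty, and $\{d\le\delta\}$ is compact for some $\delta>0$.*

**(H2)** *At every $x\in S$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.*

For $x\in S$, let $Y(x)$ be the common kernel of the gradients in (H2). A KKT point is *nondegenerate* if $\mu_j>0$ for all active inequalities and the Hessian of the Lagrangian is a nonsingular form on $Y(x)$. A *saddle* is a nondegenerate KKT point that is not a local minimizer. Thus a saddle may be a local maximizer.

**(H3)** *Every KKT point is nondegenerate.*

Assumptions (H2) and (H3) hold generically [7].

**Definition 2.1:** A *solver* for (2.1) is a system on $\Re^n\times\Re^q$, for some $q\ge0$, with Properties 1, 2, 4 and 5.

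**Definition 2.2:** A connected component $U$ of $\Re^n\setminus S$ is *trivial* if it is unbounded and $U\cup\{\infty\}$ is homeomorphic to $\Re^n$.

For example, the complement of a non-empty compact convex set is trivial. Our criterion is the following.

**(C)** *Every connected component of $\Re^n\setminus S$ is trivial or has a saddle on its boundary.*

## 3. A Topological Obstruction

In Sections 3 and 4, the function $d$ need not come from (2.2). We only assume:

**(B1)** *The function $d:\Re^n\to\Re_+$ is locally Lipschitz, $V=d^2/2$ is $C^1$, and $S=\{d=0\}$ is non-empty. For some $\delta\in(0,1]$, the set $N:=\{d\le\delta\}$ is compact and $\nabla V\ne0$ on $N\setminus S$.*

By Whitney's approximation theorem there is a smooth function $\tilde d$ on $\Re^n\setminus S$ with $|\tilde d-d|<d/2$ and with $\nabla\tilde d\neq0$ on $N\setminus S$. It is a proper submersion over $(0,\delta/2]$. Hence, for every component $U$ of $\Re^n\setminus S$, the set $\Sigma_U:=U\cap\{\tilde d=\delta/2\}$ is a smooth closed hypersurface, and there is a diffeomorphism

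$$U\cap\{\tilde d\le\delta/2\}\cong\Sigma_U\times(0,\delta/2]\tag{3.1}$$

whose second coordinate is $\tilde d$. The next two results are proved in the Appendix.

**Lemma 3.1:** *Suppose that (B1) holds, and let $U$ be the unbounded component of $\Re^n\setminus S$. The following are equivalent:*

(a) *$U$ is trivial.*

(b) *$\Sigma_U$ is homotopy equivalent to $\mathbb S^{n-1}$.*

(c) *$U\cup\{\infty\}$ is diffeomorphic to $\Re^n$.*

**Theorem 3.2 (Obstruction with arbitrary memory):** *Suppose that (B1) holds, and let $U$ be a component of $\Re^n\setminus S$. Let $Z$ be a non-empty metric space, and consider a continuous semiflow on $\Re^n\times Z$ for which $S\times Z$ is positively invariant. Suppose that every trajectory has an $\omega$-limit point $(x^*,z^*)\in S\times Z$ such that either $x^*\notin\partial U$, or $(x^*,z^*)$ is a Lyapunov stable equilibrium. Then $U$ is trivial.*

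**Remark 3.3:** For bounded $U$, this is a form of the obstruction in [2,10]. For unbounded $U$, the theorem detects more than the homotopy type of $S$; see Example 7.3.

## 4. Feedback Construction

We now suppose that a vector field $v$ solves the problem near $S$, and we extend it to a global solver.

**(B2)** *There are $\theta\in C^1(\Re^n;\Re)$, a locally Lipschitz $v:\Re^n\to\Re^n$ with $|v|\le1$, and constants $\gamma,K>0$ such that*

$$\nabla V\,v\le-\gamma d^2,\qquad\nabla\theta\,v\le-\gamma|v|^2+Kd\qquad\text{on }N.\tag{4.1}$$

We are also given locally Lipschitz maps $b:\Re^n\to\Re_+$ and $\rho:\Re^n\to\Re^l$ with $|\rho|\ge d$. Define

$$r:=\min(1,d+|v|^2),\qquad\Phi:=\{r=0\},\qquad e:=d\,\rho/|\rho|,\tag{4.2}$$

with $e:=0$ where $\rho=0$. In Section 5, $\Phi$ will be the KKT set. We have $|e|=d$. The map $e$ is locally Lipschitz because

$$|e(x)-e(y)|\le|d(x)-d(y)|+2|\rho(x)-\rho(y)|.$$

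**Definition 4.1:** A point $\bar x\in\Phi$ is a *gate* for a component $U$ of $\Re^n\setminus S$ if:

(a) $b(\bar x)>0$, $\rho(\bar x)=0$, and $L\rho(\bar x+y)=y+o(|y|)$ for some matrix $L$;

(b) there are a unit vector $\xi$ and numbers $\eta\in(0,1]$, $\varrho>0$ such that the open cone

$$\Gamma_\varrho:=\{\bar x+y_1\xi+y_2:\ y_2\perp\xi,\ 0<y_1<\varrho,\ |y_2|<\eta y_1\}\tag{4.3}$$

lies in $U$, and $d\ge\eta y_1$ on $\Gamma_\varrho$.

**The gain schedule.** Let $\mathcal R$ be the countable set of finite rational linear combinations of the functions

$$(z,x)\mapsto(\varrho_1-|z-z_0|)^+(\varrho_2-|x-x_0|)^+,$$

where $\varrho_1,\varrho_2,z_0,x_0$ are rational. Every compactly supported continuous function on $\Re\times\Re^n$ is a uniform limit of elements of $\mathcal R$ supported in any prescribed neighborhood of its support. To see this, convolve with a narrow normalized kernel of the above form and take Riemann sums.

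A *routine* is a tuple $(a,\kappa,J,\ell,p,P)$. Here $a\in(0,1]$ is rational, and $\kappa,J,\ell$ are positive integers. The maps $p(z,x)\in\Re^n$ and $P(z,x)\in\Re^{n\times l}$ have entries in $\mathcal R$ and vanish for $z\notin(0,J)$. A routine defines four gains for $0\le z\le J+1+\ell$: the maps $p$ and $P$, the constant $a(z)=a$, and

$$\kappa(z)=\kappa\min\big(1,(J+1-z)^+\big).$$

Fix a list $\pi_1,\pi_2,\dots$ in which every routine occurs infinitely often. Let $M_i\ge i$ be an integer such that $\pi_i$ has length at most $M_i$ and its maps $p,P$ vanish for $|x|\ge M_i$.

Place the routines in order along $z\ge0$, and insert a *return interval* of length $M_i+2$ after $\pi_i$. On this interval:

* $P=0$ and $p=-\beta(z)x$;
* $\beta$ rises linearly from $0$ to $1$ on the first unit subinterval, then equals $1$, and falls linearly to $0$ on the last unit subinterval;
* $a$ and $\kappa$ pass linearly to the initial values of $\pi_{i+1}$.

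For $z<0$, use the values at $z=0$. The resulting gains are locally Lipschitz and depend only on $n$ and $l$.

The closed-loop system is

$$\begin{aligned}\dot x&=a(z)\big(1-\kappa(z)b(x)\big)^+v(x)+r(x)d(x)\,p(z,x)+b(x)P(z,x)e(x),\\ \dot z&=r(x).\end{aligned}\tag{4.4}$$

**Theorem 4.2:** *Suppose that (B1) and (B2) hold. Then (4.4) is locally Lipschitz, and:*

i) *All solutions exist for $t\ge0$. The set of equilibria is $\Phi\times\Re$.*

ii) *The set $S\times\Re$ is positively invariant, and $\theta$ is non-increasing along solutions in it.*

iii) *Let $x^*$ be an isolated point of $\Phi$ and a strict local minimizer of $\theta$ on $S$, with $b(x^*)=0$. Then every $(x^*,z^*)$ is Lyapunov stable, and $x(t)\to x^*$ for solutions that start near it.*

iv) *If every component of $\Re^n\setminus S$ is trivial or has a gate, then every solution is bounded, $z(t)$ converges and $\operatorname{dist}(x(t),\Phi)\to0$.*

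**Proof:** Write the first equation as $\dot x=\alpha v+w$, where

$$\alpha:=a(1-\kappa b)^+\in[0,1],\qquad|w|\le(r|p|+b|P|)\,d.\tag{4.5}$$

Choose $R_0$ so that $N$ lies in the interior of $B_{R_0}$. For $|x|\ge R_0$ we have $d>\delta$ and $r\ge\delta$.

Note that $0\le\dot z\le1$. While $z$ stays in a bounded interval, we also have

$$\tfrac{d}{dt}|x|\le1\le r/\delta\quad\text{for all sufficiently large }|x|.\tag{4.6}$$

So solutions exist for all $t\ge0$. Since $r=0$ implies $v=w=0$, statement (i) follows.

Put $W:=\theta+(1+K/\gamma)d$. Let $L_0$ be a Lipschitz constant for $d$ and $W$ on $B_{R_0}$. By (4.1), at almost every time at which $x(t)\in N$,

$$\dot d\le-\gamma\alpha d+L_0|w|,\qquad\dot W\le-\gamma\alpha r+L_0|w|.\tag{4.7}$$

Statement (ii) follows from (4.5), (4.7) and Gronwall's inequality.

**Claim 1:** *If $z(t)$ is bounded, then $x(t)$ is bounded and approaches $\Phi$.*

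**Proof of Claim 1:** We have $\int_0^\infty r(x(t))dt<\infty$, so $x(t)$ is bounded by (4.6). Then $r(x(t))$ is uniformly continuous, and it tends to zero by Barbalat's lemma. ◁

To prove (iii), note that $r(x^*)=b(x^*)=0$ and that $d\le r$ on $N$. By (4.5) and (4.7), there is $\gamma_1>0$ such that, in a neighborhood of $(x^*,z^*)$,

$$\dot d\le0,\qquad\dot W+\gamma_1\dot z\le0.$$

Thus $\max(d,W-\theta(x^*))$ is non-increasing there. This function vanishes at $x^*$ and is positive at all other nearby points. It therefore confines $x(t)$ to an arbitrarily small ball about $x^*$, as long as $z(t)$ stays near $z^*$. The increase of $z$ is at most the oscillation of $W$ on that ball divided by $\gamma_1$. So the solution does not leave the neighborhood, and stability follows. Claim 1 gives $x(t)\to x^*$.

It remains to prove that $z$ is bounded under the hypothesis of (iv). Along a non-constant solution, $r>0$ by uniqueness. We may therefore use $z$ as the independent variable:

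$$\frac{dx}{dz}=\frac{\alpha v}{r}+d\,p+\frac{bPe}{r}.\tag{4.8}$$

Solutions of (4.8) are understood to stay in $\{r>0\}$. Set

$$s(z):=\big(\tfrac14-|z-\tfrac14|\big)^+-\big(\tfrac14-|z-\tfrac34|\big)^+,$$

so that $s(1-z)=-s(z)$.

**Claim 2 (plug):** *Let $\bar x$ be a gate. There are a closed ball $B$ on which $b>0$, a matrix $P(z,x)$ with entries in $\mathcal R$ that vanishes outside $(0,1)\times B$, and a cone $\Gamma=\Gamma_\varrho$, with the following property. Suppose that $p=0$ for $z\in[0,1]$ and that $\kappa b\ge1$ on $B$. Then every solution of (4.8) on $[0,1]$ satisfies $x(0)\notin\Gamma$, and it either avoids $B$ or satisfies $x(1)=x(0)$.*

**Proof of Claim 2:** Choose a ball $B=\{|x-x_0|\le\varrho_2\}$ with rational data, containing $\bar x$ in its interior, on which $b>0$. Let $\chi(x):=(\varrho_2-|x-x_0|)^+$.

We have $|\rho(\bar x+y)|=O(|y|)$. Hence a rational matrix $P_0$ close enough to $-(2I-\xi\xi')L$ satisfies, for small $y=y_1\xi+y_2$,

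$$|P_0\rho(\bar x+y)+y_1\xi+2y_2|\le\eta|y|/8.\tag{4.9}$$

Take $P:=s\chi P_0$. On $B$ we have $\alpha=0$, so (4.8) becomes

$$dx/dz=s(z)X(x),\qquad X:=\chi bP_0e/r.$$

The field $X$ is locally Lipschitz on $\{r>0\}$ and vanishes on $\partial B$. So a solution that meets $B$ lies in $B$ throughout. For such a solution, $x(z)$ and $x(1-z)$ solve the same equation and agree at $z=1/2$. Hence $x(1)=x(0)$.

For small $\varrho$, on $\overline\Gamma_\varrho\setminus\{\bar x\}$, we have $X=\sigma P_0\rho$ with $\sigma:=\chi bd/(r|\rho|)$. On this set $|y|\le2y_1$, $d\ge\eta y_1$, and both $r$ and $|\rho|$ are $O(y_1)$. Thus $\sigma y_1\ge2c_1$, where $c_1>0$ can be kept fixed as $\varrho$ decreases.

For $0<z<1/2$, inequality (4.9) gives

$$\frac{dy_1}{dz}\le-\tfrac12s\sigma y_1\le-c_1s.$$

On the lateral boundary $|y_2|=\eta y_1$, it gives

$$\frac{d}{dz}\big(|y_2|-\eta y_1\big)\le-\tfrac12s\sigma\eta y_1<0.$$

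A solution cannot reach the vertex, because $r(\bar x)=0$. Therefore a solution with $x(0)\in\Gamma_\varrho$ stays in $\Gamma_\varrho$ for $z<1/2$. Since $\int_0^{1/2}s=1/16$, this is impossible if $\varrho<c_1/16$. ◁

**Claim 3 (blocking routine):** *For every $R\ge R_0$, there is a routine for which (4.8) has no solution on $[0,J+1+\ell]$ with $|x(0)|\le R$.*

**Proof of Claim 3:** Call a diffeomorphism *admissible* if it is the time-one map of a smooth time-dependent vector field with compact support in $(0,1)\times(\Re^n\setminus S)$. The inverse of an admissible map is admissible.

Let $U_\infty$ be the unbounded component. If it has a gate, let $\psi_0$ be the identity. Otherwise it is trivial, and Lemma 3.1 gives a diffeomorphism from $U_\infty\cup\{\infty\}$ to $\Re^n$ that takes $\infty$ to $0$. In these coordinates, $\{|x|>R\}\cup\{\infty\}$ is a neighborhood of $0$, and $(U_\infty\cap\{d\ge\delta\})\cup\{\infty\}$ is compact. A radial expansion supported in an annulus maps the first set over the second. This gives an admissible $\psi_0$ with

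$$\psi_0(B_R)\cap U_\infty\subset\{d<\delta\}.$$

In both cases, every point of the compact set $\Omega:=\psi_0(B_R)\cap\{d\ge\delta\}$ lies in a component that has a gate. An admissible map can move such a point to any other point of its component, and in particular into the cone of Claim 2. By compactness, there are admissible maps $\psi_1,\dots,\psi_I$, $I\ge0$, and plugs with cones $\Gamma^1,\dots,\Gamma^I$ such that

$$\Omega\subset\bigcup_{i=1}^I\psi_i^{-1}(\Gamma^i).\tag{4.10}$$

Let $J:=3I+1$. Assign the consecutive unit subintervals of $[0,J]$ to

$$\psi_0;\quad\psi_1,\ \text{plug }1,\ \psi_1^{-1};\quad\dots;\quad\psi_I,\ \text{plug }I,\ \psi_I^{-1}.$$

On the interval of a diffeomorphism, let $u(z,x)$ be its generating field and let $P=0$. On the interval of a plug, let $u=0$ and take $P$ from Claim 2, translated in $z$. Choose $\kappa$ so that $\kappa b\ge1$ on all the balls of the plugs.

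Choose $p^\nu$ with entries in $\mathcal R$ that converge uniformly to $u/d$, are supported in one compact subset of $(0,J)\times\Re^n$, and vanish on the plug intervals. Put $a^\nu:=1/\nu$.

We show that, for some $\nu$, every solution on $[0,J]$ with $|x(0)|\le R$ has $x(J)\in N$. Suppose that for every $\nu$ there is a solution $x^\nu$ for which this fails. These solutions are uniformly bounded, since $|dx/dz|\le1/\delta$ outside a fixed ball. Passing to a subsequence, we have $x^\nu(j)\to y^j$ for $j=0,\dots,J$, with $d(y^J)\ge\delta$.

We argue backwards in $j$. Assume that $y^{j+1}\notin S$.

* Suppose that $[j,j+1]$ is assigned to a diffeomorphism $\psi$. The right side of (4.8) converges to $u$ uniformly on compact subsets of $[j,j+1]\times(\Re^n\setminus S)$. The backward trajectory of $u$ from $y^{j+1}$ avoids $S$. By continuous dependence, $y^j=\psi^{-1}(y^{j+1})\notin S$.
* Suppose that $[j,j+1]$ is assigned to a plug. By Claim 2, either $x^\nu(j)=x^\nu(j+1)$, or $x^\nu$ avoids the ball and solves $dx/dz=\alpha v/r$. This last field tends to zero uniformly near $y^{j+1}$. Hence $y^j=y^{j+1}$.

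It follows that $y^J=y^1=\psi_0(y^0)\in\Omega$. It also follows that the limiting position at the start of plug $i$ is $\psi_i(y^1)$. By (4.10), this point lies in the open set $\Gamma^i$ for some $i$. So for large $\nu$ the solution $x^\nu$ starts that plug in $\Gamma^i$, contrary to Claim 2.

Fix a suitable $\nu$, and take $a=a^\nu$ and $p=p^\nu$. For $z\ge J$ we have $w=0$, so $x$ follows a trajectory of $v$ and stays in $N$ by (4.1). For $z\ge J+1$ we have $\alpha=a$, and (4.7) gives $dW/dz\le-\gamma a$. Any integer $\ell>(\max_NW-\min_NW)/(\gamma a)$ completes the routine. ◁

Finally, suppose that $z(t)\to\infty$ along some solution. For large $i$, let $X_i$ be the value of $|x|$ when $\pi_i$ starts.

During $\pi_i$ we have $d|x|/dz\le1/\delta$ whenever $|x|\ge\max(R_0,M_i)$. On the next return interval, $d|x|/dz\le1/\delta-\beta\delta|x|$ whenever $|x|\ge R_0$. With $R_1:=\max(R_0,2/\delta^2)$, these inequalities give

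$$X_{i+1}\le\frac1\delta+\max\Big\{R_1,\ \exp(-\delta M_i/2)\Big(X_i+R_1+M_i+\frac{M_i+1}{\delta}\Big)\Big\}.$$

Since $M_i\to\infty$, the sequence $X_i$ is bounded, and then $X_i\le R:=R_1+1/\delta$ for all large $i$. The blocking routine for this $R$ occurs infinitely often in the list, and the solution cannot pass it. This contradiction shows that $z$ is bounded. Claim 1 now gives (iv). ◁

## 5. Construction of a Dynamical NLP Solver

We return to (2.1) and (2.2), and give formulas for $v$, $\rho$ and $b$. They use a regularized least-squares multiplier in the spirit of [5]. The field $v$ is a variant of the one in [8]. Define

$$\Delta:=\operatorname{diag}\big(0_m,(-g)^+\big)+d^2I,\qquad Q:=AA'+\Delta.\tag{5.1}$$

The matrix $Q$ is positive definite off $S$ because $d>0$ there, and on $S$ because of (H2). Put

$$\lambda=(\lambda_h,\mu):=-Q^{-1}A\nabla\theta',\qquad T:=\nabla\theta'+A'\lambda,\qquad\zeta:=\big(0_m,(-\mu)^+\big),\tag{5.2}$$

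$$v_0:=-T-A'Q^{-1}(c+\zeta),\qquad v:=\frac{v_0}{1+|v_0|},\qquad\rho:=(T,c).\tag{5.3}$$

Finally, let

$$H:=\nabla^2\theta+\sum_i(\lambda_h)_i\nabla^2h_i+\sum_j\mu_j\nabla^2g_j,\qquad E:=I-A'Q^{-1}A,$$

$$b:=\Big(\max_{|y|=1}\big(-y'EHEy\big)\Big)^+.\tag{5.4}$$

All these maps are locally Lipschitz on $\Re^n$. The next two lemmas are proved in the Appendix.

**Lemma 5.1:** *Under (H1) and (H2), assumptions (B1) and (B2) hold for small $\delta$, and $\{r=0\}$ is the set of KKT points. Moreover, $b=0$ at every local minimizer and $b>0$ at every saddle.*

**Lemma 5.2:** *Under (H1) and (H2), every nondegenerate KKT point is an isolated KKT point. A saddle on the boundary of a component $U$ of $\Re^n\setminus S$ is a gate for $U$.*

We can now state the main result.

**Theorem 5.3:** *Suppose that (H1), (H2) and (H3) hold. The following are equivalent:*

(a) *Problem (2.1) has a solver, explicit or not, with some number $q\ge0$ of auxiliary states.*

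(b) *Condition (C) holds.*

(c) *System (4.4), with (4.2) and (5.1)-(5.4), has Properties 1-6.*

*The implication (b) $\Rightarrow$ (c) does not require (H3). Along feasible solutions of (4.4), the objective is non-increasing.*

**Proof:** Assume (b). By Lemmas 5.1 and 5.2, all parts of Theorem 4.2 apply. This gives Properties 1, 2, 4 and 5, and the monotonicity of $\theta$. The formulas use only derivatives of order at most two at $x$, and the schedule depends only on $n,m,k$. This is Property 3. Neither convexity nor (H3) has been used, so (c) holds.

Clearly (c) implies (a).

Assume (a), and let $U$ be a component with no saddle on its boundary. By (H3), every KKT point on $\partial U$ is a nondegenerate local minimizer. It is therefore a strict local minimizer and an isolated KKT point. By Property 4, every trajectory has an $\omega$-limit point $(x^*,z^*)$ with $x^*\in\Phi$, and this point is a Lyapunov stable equilibrium if $x^*\in\partial U$. Property 5 and Theorem 3.2 show that $U$ is trivial. ◁

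The next result shows that the auxiliary state cannot be dropped. It also shows that an explicit rule cannot always reset its auxiliary states to a bounded set.

**Theorem 5.4:** *Fix $n\ge2$, $m=1$, $k=0$ and $q\ge0$. Suppose that a rule assigns a locally Lipschitz field $f$ on $\Re^n\times\Re^q$ to every problem that satisfies (H1)-(H3) and (C), and that $f(x,z)$ depends only on $(x,z)$ and on the germ of the data at $x$. Suppose also that every equilibrium has $x\in\Phi$, and that every solution exists for $t\ge0$ and approaches the set of equilibria. Then the set of equilibria is unbounded for some problem. In particular, $q\ge1$.*

**Proof:** Suppose that the set of equilibria is always bounded. Then each semiflow $\varphi_t$ is point dissipative in a finite-dimensional space. It therefore has a compact invariant set that attracts bounded sets uniformly [6].

A large sphere surrounding this set contains no equilibrium or periodic point. On that sphere, $-f$ is homotopic through non-vanishing fields to $\mathrm{id}-\varphi_t$, for every $t>0$. For large $t$, the latter has degree $1$. So $-f$ has degree $1$ on all large spheres.

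Take $\theta=x_1$ and $h_\pm=(x_1\mp2)^2+x_2^2+\dots+x_n^2-1$. Let $h_0$ be smooth, equal to $h_\pm$ on disjoint neighborhoods $O_\pm$ of the balls $\{h_\pm\le0\}$, positive outside these balls, and tending to infinity at infinity. All three problems satisfy (H1)-(H3). They satisfy (C), since the maximizer of $\theta$ on each sphere is a saddle.

The field for $h_0$ agrees with the field for $h_\pm$ on $O_\pm\times\Re^q$. Additivity of the degree gives $1=1+1$, a contradiction. ◁

## 6. Special Cases

**1st Case: Equality constraints only.**

**Corollary 6.1:** *Suppose that $k=0$, $1\le m<n$ and (H1)-(H3) hold. Then (4.4) has Properties 1-6.*

**Proof:** Here $S$ is a closed manifold of positive dimension. In a small chart, its complement has one or two components, and each of them contains the local piece of $S$ in its closure. Hence, for every component $U$, the non-empty set $\partial U$ is open and closed in $S$. It thus contains a component of $S$. A maximizer of $\theta$ on that component is a saddle, so (C) holds. ◁

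**2nd Case: One dummy variable.**

As in [8], we may add a variable $x_{n+1}$ and the constraint $x_{n+1}=0$. This preserves (H1)-(H3). Property 5 then applies only to solutions with $x_{n+1}=0$.

**Corollary 6.2:** *Suppose that (H1)-(H3) hold. If $\Phi$ is a single point or contains a saddle, then the enlarged problem satisfies (C). This is always so when $S$ is connected. In the remaining case, no system has Properties 1 and 4.*

**Proof:** The complement of $S\times\{0\}$ in $\Re^{n+1}$ is connected, and its boundary is all of $S\times\{0\}$. So one saddle suffices for (C).

Suppose now that all KKT points are local minimizers. They are finite in number. The estimates (4.7), with $\alpha=1$ and $w=0$, show that each is asymptotically stable for $\dot x=v$, and that their basins cover $S$. If $S$ is connected, there is therefore only one.

Suppose that there is only one, and work with the enlarged problem. Let $O$ be any neighborhood of its feasible set. Multiply $v$ by a cutoff that has compact support in $O$ and equals $1$ near the feasible set. Let $\varphi_t$ be the resulting flow, and let $B\subset O$ be a closed ball about the minimizer. For large $t$, the set $\varphi_{-t}(B)$ is a topological ball in $O$ whose interior contains the feasible set. So the feasible set is cellular, and its complement in $\mathbb S^{n+1}$ is an open cell [3]. Thus (C) holds.

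In the remaining case, Property 4 would partition the connected state space into at least two non-empty open basins. ◁

**3rd Case: One polynomial inequality.**

We use Novikov's theorem in the form given by Nabutovsky [17]: no algorithm decides, for a polynomial $g\in\mathbb Q[x_1,\dots,x_6]$ whose zero set is a compact nonsingular hypersurface, whether that hypersurface is diffeomorphic to $\mathbb S^5$.

**Corollary 6.3:** *No algorithm decides whether a problem with $n=6$, $m=0$, $k=1$ and rational polynomial data that satisfies (H1)-(H3) has a solver.*

**Proof:** Let $g$ be as above. Emptiness and connectedness of real algebraic sets are decidable, so we may assume that $\{g=0\}$ is non-empty and connected. Replace $g$ by $\pm(1+|x|^2)^jg$, with the sign and $j$ chosen so that $g\to\infty$ at infinity. This is possible because a positive polynomial decays at most polynomially. Then (H1) and (H2) hold, and $U=\{g>0\}$ is connected.

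Let $\theta$ be $g$ plus a small rational linear form, such that $\nabla\theta\nabla g'>0$ on $\{g=0\}$ and all critical points of $\theta$ in $S$ are nondegenerate. Such a form exists by Sard's theorem and openness of these conditions. All these choices can be found by enumeration and Tarski's decision procedure.

No KKT point lies on $\partial U$. By Theorem 5.3 and Lemma 3.1, with $\tilde d=g$, a solver exists exactly when $\{g=0\}$ is a homotopy $5$-sphere. Every smooth homotopy $5$-sphere is diffeomorphic to $\mathbb S^5$ [9,18]. ◁

**4th Case: Unconstrained games.**

An extension to Nash equilibria was proposed in [8]. For finite games, convergent updates that read the whole payoff table, some with one auxiliary phase, are constructed in [22]. Theorem 4.2 gives a result for smooth games that uses only local information.

Let $G:\Re^n\to\Re^n$ stack the gradients of the players' $C^3$ costs with respect to their own variables. If each cost is convex in the player's own variables, the zeros of $G$ are the Nash equilibria.

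**Corollary 6.4:** *Suppose that $n\ge2$, that $\liminf_{|x|\to\infty}x'G(x)/|x|>0$, and that $\det DG\ne0$ at all zeros of $G$. In (4.2) and (4.4), take*

$$d=|G|,\qquad\rho=G,\qquad v=-\frac{DG'G}{1+|DG'G|},\qquad b=(-\det DG)^+.$$

*Then every solution is bounded and $x(t)$ converges to a zero of $G$. Every equilibrium $(x^*,z^*)$ with $\det DG(x^*)>0$ is Lyapunov stable.*

**Proof:** The zero set is finite, so its complement is connected. Assumptions (B1) and (B2) hold with $\theta=0$ and small $\delta$. The signs of $\det DG$ at the zeros add up to $1$, because $G$ has degree $1$ on large spheres. If there is only one zero, its complement is trivial. Otherwise some zero has negative determinant, and that zero is a gate. Apply Theorem 4.2. ◁

## 7. Examples

**Example 7.1:** Minimize $x'Mx$ subject to $|x|^2=1$, where $M$ is symmetric with simple eigenvalues. The penalty function has an infeasible critical point at the origin, so the result of [8] does not apply. No design can make the sphere globally asymptotically stable. Nevertheless, by Corollary 6.1, $x(t)$ converges to a unit eigenvector along every solution of (4.4). The sphere is invariant, and both minimizers are stable. ◁

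**Example 7.2:** Let $S\subset\Re^2$ be the annulus $1\le|x|^2\le9$. The outer infeasible component is trivial, and the hole is not.

For $\theta=(x_1-2)^2+x_2^2$, the KKT points are the minimizer $(2,0)$ and the point $(-1,0)$. At the latter, the multiplier is $3$ and $H=-4I$. It is a saddle on the boundary of the hole, so (4.4) is a solver.

For $\theta=(|x|^2-4)^2+x_1$, the radial derivative is negative on the inner circle and positive on the outer circle. So there is no KKT point on $\partial S$. The KKT points are $(t,0)$, where $4t(t^2-4)+1=0$ and $t\in(-3,-2)\cup(3/2,2)$. Their Hessians are $\operatorname{diag}(12t^2-16,-1/t)$, so they are a nondegenerate minimizer and a saddle. Condition (C) fails, and there is no solver with any number of auxiliary states. The enlarged problem of Corollary 6.2 does have one. ◁

**Example 7.3:** Let $S\subset\Re^4$ be a Mazur manifold [14]. It is compact, smooth and contractible, but its boundary is not simply connected. Write $S=\{g\le0\}$, with $g$ smooth and proper and with $0$ a regular value. Let $\theta$ be a Morse function that is $C^1$-close to $g$ on $S$. Then no KKT point lies on $\partial S$. By Lemma 3.1 and Theorem 5.3, there is no solver. So contractibility of the feasible set is not sufficient. ◁

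## 8. Concluding Remarks

Under (H1)-(H3), the existence of a global dynamical solver depends only on the topology of the infeasible components and on the position of the saddles. Infeasible critical points of the penalty function are not an obstruction in themselves. One explicit formula with one auxiliary state succeeds on every such problem that has any solver.

The result concerns existence, and (4.4) is not proposed as an efficient algorithm: its schedule performs an exhaustive search, and we give no bound on the convergence time. Compared with [8], we use one more derivative of the data and do not treat unbounded feasible sets. For degenerate problems, (C) remains sufficient, but we do not have an exact criterion.

## References

[1] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming", *IEEE Trans. Automat. Control* 69 (2024); arXiv:2204.01930.

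[2] P. Braun and C. M. Kellett, "Comment on 'Stabilization with guaranteed safety using control Lyapunov-barrier function'", *Automatica* 122 (2020).

[3] M. Brown, "A proof of the generalized Schoenflies theorem", *Bull. Amer. Math. Soc.* 66 (1960).

[4] M. H. Freedman, "The topology of four-dimensional manifolds", *J. Differential Geom.* 17 (1982).

[5] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth", *Math. Programming* 17 (1979).

[6] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*, AMS, 1988.

[7] H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.

[8] I. Karafyllis and M. Krstic, "Global dynamical solvers for nonlinear programming problems", arXiv:1512.06955.

[9] M. Kervaire and J. Milnor, "Groups of homotopy spheres: I", *Ann. of Math.* 77 (1963).

[10] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary", *Adv. Appl. Math.* 11 (1990).

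[11] T. Luo, Y. Wu, F. Chen and H. Qi, "Timed recovery safe gradient flows for constrained nonlinear programming", arXiv:2610.32089.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization", *Systems Control Lett.* 6 (1985).

[13] B. Mazur, "On embeddings of spheres", *Bull. Amer. Math. Soc.* 65 (1959).

[14] B. Mazur, "A note on some contractible 4-manifolds", *Ann. of Math.* 73 (1961).

[15] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*, AMS, 2007.

[16] J. Munkres, "Obstructions to the smoothing of piecewise-differentiable homeomorphisms", *Ann. of Math.* 72 (1960).

[17] A. Nabutovsky, "Non-recursive functions, knots 'with thick ropes', and self-clenching 'thick' hyperspheres", *Comm. Pure Appl. Math.* 48 (1995); see also "Einstein structures: existence versus uniqueness", *Geom. Funct. Anal.* 5 (1995).

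[18] S. Smale, "Generalized Poincaré's conjecture in dimensions greater than four", *Ann. of Math.* 74 (1961); "On the structure of manifolds", *Amer. J. Math.* 84 (1962).

[19] A. Soleymani, G. Farina, P. Jaillet and G. Piliouras, "Homological barriers to stable learning of first-order Nash equilibria", arXiv:2611.11693.

[20] J. Stallings, "The piecewise-linear structure of Euclidean space", *Proc. Cambridge Philos. Soc.* 58 (1962).

[21] K. Tanabe, "A geometric method in nonlinear programming", *J. Optim. Theory Appl.* 30 (1980).

[22] Q. Wang, "Polynomial-time continuous updates for global Nash convergence in finite games", arXiv:2612.00811.

[23] F. W. Wilson, "On the minimal sets of non-singular vector fields", *Ann. of Math.* 84 (1966).

[24] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function", *J. Differential Equations* 3 (1967).

[25] H. Yamashita, "A differential equation approach to nonlinear programming", *Math. Programming* 18 (1980).

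# Appendix

**Proof of Lemma 3.1:** Clearly (c) implies (a).

Assume (a). The space $U\cup\{\infty\}$ has two cofinal families of complements of compact sets. One consists of the collars $\Sigma_U\times(0,t)$. The other consists of the exteriors of balls in $\Re^n$. Choose alternating members $E_1\subset F_1\subset E_2\subset F_2$. The inclusions $E_1\subset E_2$ and $F_1\subset F_2$ are homotopy equivalences. So $F_1\subset E_2$ has a right and a left homotopy inverse, which gives (b).

Assume (b). We use four published results:

1. A closed smooth homotopy sphere is homeomorphic to a sphere, and in dimension three it is diffeomorphic to $\mathbb S^3$ (Smale [18], Freedman [4], Perelman [15]; classical in dimensions one and two).
2. Both complementary domains of a bicollared topological $(n-1)$-sphere in $\mathbb S^n$ are open cells [3].
3. For $n\ne4$, a smooth manifold homeomorphic to $\Re^n$ is diffeomorphic to $\Re^n$ [16,20].
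4. Both complementary domains of a smoothly embedded $\mathbb S^3$ in $\mathbb S^4$ are diffeomorphic to $\Re^4$ (the smooth form of Mazur's theorem [13]).

By (3.1), $U\cup\{\infty\}$ is diffeomorphic to the complementary domain of $\Sigma_U$ that contains $\infty$. Results 1-3 give (c) for $n\ne4$. Results 1 and 4 give (c) for $n=4$. ◁

**Proof of Theorem 3.2:** Define the continuous function $D$ by $D=\tilde d$ on $U$ and $D=0$ elsewhere. Put $\varepsilon_0:=\delta/2$, and let $\mathcal C:=\{0<D<\varepsilon_0\}$ be the open collar.

A trajectory that enters $U$ from outside must first meet $\partial U\subset S$, and after that it stays in $S$. So no such trajectory exists, and $\{D=0\}\times Z$ is positively invariant.

Fix $z_0\in Z$, and let $x(t,y)$ be the first component of the trajectory from $(y,z_0)$. Let $B$ be any closed ball that contains $N$.

*Step 1: $D(x(t,y))\to0$ uniformly for $y\in B$.* Fix $\varepsilon>0$ and $y\in B$, and let $(x^*,z^*)$ be the $\omega$-limit point given by the hypothesis.

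If $x^*\notin\partial U$, then $x^*\notin\overline U$. At some time, the trajectories from a neighborhood of $y$ are all outside $\overline U$, and $D=0$ along them from then on. Otherwise, stability of $(x^*,z^*)$ gives a time after which $D<\varepsilon$ along all trajectories from a neighborhood of $y$. Compactness of $B$ gives uniformity.

*Step 2: There is $\varepsilon_1\in(0,\varepsilon_0)$ such that, for $y\in B$ and $0\le s\le t$,*

$$D(x(s,y))<\varepsilon_1\ \Rightarrow\ D(x(t,y))<\varepsilon_0.\tag{A.1}$$

Otherwise there are $y_i\in B$ and $s_i\le t_i$ with $D(x(s_i,y_i))\to0$ and $D(x(t_i,y_i))\ge\varepsilon_0$. By Step 1, the times $t_i$ are bounded. A convergent subsequence contradicts the invariance of $\{D=0\}\times Z$.

*Step 3: A continuous stopping time.* For $y\in B\cap U$, let

$$\mathcal I(y):=\{t\ge0:\ x(t,y)\in U\text{ and }D(x(s,y))<\varepsilon_1\text{ for some }s\le t\}.$$

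This set is the intersection of an initial and a final segment of $\Re_+$, so it is an interval. It is non-empty, because $D(x(\cdot,y))$ is continuous, starts positive and tends to zero. For fixed $t$, the condition $t\in\mathcal I(y)$ is open in $y$. A partition of unity therefore gives a continuous selection $\tau(y)\in\mathcal I(y)$.

The homotopy $G_s(y):=x(s\tau(y),y)$, $0\le s\le1$, takes values in $U$. By (A.1), $G_1$ takes values in $\mathcal C$, and $G_s(y)\in\mathcal C$ for all $s$ whenever $D(y)<\varepsilon_1$.

*Step 4: The inclusion $\mathcal C\subset U$ is a homotopy equivalence.* Consider a map from a disc of any dimension into $U$ that takes the boundary into $\mathcal C$. Choose $B$ to contain its image. By pushing along the collar, we can arrange that the boundary goes into $\{D<\varepsilon_1\}$, without leaving $B$. Then $G_s$ deforms the disc into $\mathcal C$ while keeping its boundary in $\mathcal C$.

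So all relative homotopy sets of $(U,\mathcal C)$ are trivial, and Whitehead's theorem applies. In particular, $\Sigma_U$ is connected and $\Sigma_U\subset U$ is a homotopy equivalence.

*Step 5: Conclusion.* Suppose that $U$ is bounded. Then $M:=\{D\ge\varepsilon_0\}$ is a compact oriented $n$-manifold with boundary $\Sigma_U$, and it is a deformation retract of $U$. Hence $H_n(M,\Sigma_U)\neq0$, contrary to Step 4. So $U$ is unbounded.

A large round sphere and $\Sigma_U$ together bound a compact region in $U$, so they are homologous in $U$, up to sign. Composing the inclusion of this sphere with a homotopy inverse $U\to\Sigma_U$ gives a map $\mathbb S^{n-1}\to\Sigma_U$ of degree $\pm1$. Such a map is surjective on the fundamental group and on homology. For $n\ge3$, $\Sigma_U$ is therefore a simply connected homology sphere, and hence a homotopy sphere. For $n=2$ it is a circle. Lemma 3.1 shows that $U$ is trivial. ◁

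**Proof of Lemma 5.1:** From (5.1) and (5.2),

$$AT=-\Delta\lambda,\qquad AA'Q^{-1}=I-\Delta Q^{-1},\qquad c'\Delta=d^2c',\qquad\lambda'\zeta=-|\zeta|^2.$$

These identities give

$$\nabla V\,v_0=-d^2-c'\zeta+d^2c'\big(\lambda+Q^{-1}(c+\zeta)\big),\tag{A.2}$$

$$\nabla\theta\,v_0=-|T|^2-\lambda'\Delta\lambda-|\zeta|^2+\lambda'c.\tag{A.3}$$

On the compact set in (H1), the last term of (A.2) is $O(d^3)$, and $c'\zeta\ge0$. On the same set, $|v_0|^2=O(|T|^2+|\zeta|^2+d^2)$. This proves (B1) and (B2) for small $\delta$.

If $x\in S$ and $v_0=0$, then (A.3) gives $T=0$, $\Delta\lambda=0$ and $\mu\ge0$. So $x$ is a KKT point. Conversely, let $\lambda^*$ be the multiplier of a KKT point. Then $\Delta\lambda^*=0$, so $Q\lambda^*=-A\nabla\theta'$. Hence $\lambda=\lambda^*$, $T=0$, $\zeta=0$ and $v_0=0$.

Let $x\in S$. The identity $AE=\Delta Q^{-1}A$ shows that the range of $E$ lies in $Y(x)$. If $Ey=0$, then $y=A'u$ with $Qu=AA'u$. Thus $\Delta u=0$, and so $y\perp Y(x)$. Since $E$ is symmetric, its range is exactly $Y(x)$.

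Consequently, at a KKT point, $b>0$ if and only if the Hessian of the Lagrangian has a negative direction in $Y(x)$. The second-order necessary condition gives $b=0$ at local minimizers. At a nondegenerate KKT point with $b=0$, the second-order sufficient condition holds. So $b>0$ at every saddle. ◁

**Proof of Lemma 5.2:** Let $\bar x$ be a nondegenerate KKT point. Since $(-g)^+=g^+-g$, the map $T$ is a $C^1$ function of $(x,g^+,d^2)$ near $(\bar x,0,0)$. Let $T_0(x)$ and $\lambda_0(x)$ be the maps obtained from $T$ and $\lambda$ by setting the last two arguments to zero, and let $\mu_0$ be the inequality part of $\lambda_0$. For a constant matrix $M$,

$$T(\bar x+y)=DT_0(\bar x)y+Mg(\bar x+y)^++o(|y|),\qquad h(\bar x+y)=Dh(\bar x)y+o(|y|).\tag{A.4}$$

We claim that $y\mapsto(DT_0(\bar x)y,Dh(\bar x)y)$ is injective. Let $y$ be in its kernel. Differentiating the identity $\nabla g_jT_0=g_j\mu_{0,j}$ at $\bar x$ gives

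$$\mu_j\nabla g_jy+g_j\nabla\mu_{0,j}y=0.$$

For active $j$, this gives $\nabla g_jy=0$, so $y\in Y(\bar x)$. For inactive $j$, it gives $\nabla\mu_{0,j}y=0$. The equation $0=DT_0y=Hy+A'D\lambda_0y$ then shows that $Hy\perp Y(\bar x)$. By nondegeneracy, $y=0$.

Since $g^+$ is part of $\rho$, injectivity and (A.4) give a matrix $L$ with $L\rho(\bar x+y)=y+o(|y|)$. The map $\rho$ vanishes on $\Phi$, so $\bar x$ is isolated in $\Phi$. If $\bar x$ is a saddle, Lemma 5.1 completes part (a) of Definition 4.1.

Now let $\bar x\in\partial U$. By (H2), the functions $h_i$ and the active $g_j$ extend to local coordinates centered at $\bar x$. Take a coordinate ball on which the other inequalities are strict, and choose a point $\hat x\in U$ in it.

Let $x(t)$, $0\le t\le1$, be the coordinate segment from $\bar x$ to $\hat x$. Then $d(x(t))=t\,d(\hat x)$, so $x(t)\in U$ for $t>0$. Let $\xi$ be the unit tangent of this curve at $\bar x$. Since $d$ is locally Lipschitz, we have $d\ge\eta y_1$ on $\Gamma_\varrho$ for small $\eta$ and $\varrho$. This cone is connected and infeasible, and it meets the curve. It therefore lies in $U$, which proves part (b). ◁
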